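# The Ring as a Worst Case for Memory and Prediction in Excitatory Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ring is a standard design for a recurrent network with good short-term memory, and numerical work with correlated input has ranked it above irregular networks. We ask where it stands among all networks with nonnegative weights. We compare noiseless, controllable linear networks of equal size $N$ and spectral radius $\lambda$, each with an optimal unregularized readout. For exponentially correlated input, we prove that the ring has strictly the least total memory. It also has the largest error in forecasting at every horizon and in computing every exponential moving average. The same holds for nonwhite mixtures of exponential correlations in which no component decays more slowly than $\lambda^\tau$. The result on memory extends to all summable nonwhite mixtures, including power laws, once $N$ exceeds an explicit threshold. We also treat signed weights. For input correlation $e^{-\alpha|\tau|}$, a variance-normalized ring with $\ell\gg N$ random Gaussian links has more memory than the plain ring with limiting probability $\Phi(\lambda e^{-\alpha})>1/2$, where $\Phi$ is the standard normal distribution function.

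---

A reservoir computer keeps a trace of its input in the state of a fixed dynamical system and trains only a linear readout. Its memory capacity measures how much of the past that readout can recover [1,2]. One of the simplest reservoirs is a directed ring with equal positive weights, which competes well with random networks on standard benchmarks [3]. For uncorrelated input, however, exact capacity cannot distinguish the ring from other designs: every controllable linear network with $N$ nodes has capacity $N$ [1,4].

Correlated input breaks this tie. Goudarzi et al. [5] gave formulas for the memory and task error of a given linear network and observed capacities above $N$ for exponentially correlated input. They then added random links to a ring and found that the unperturbed ring did best. Later work calculated predictive capacities and optimized one-node networks [6], bounded capacity by $N$ times the peak of the normalized input spectrum [4], and expressed memory under correlated noise through the network eigenvalues [7]. Recent experiments show that circulant networks can be tuned to band-limited input [8]. To our knowledge, none of this work establishes the rank of the ring in a class of networks with correlated input. We do so for excitatory networks, the class defined by the sign of the ring's own weights, and find that the ring comes last.

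***Model***—We use the network of Ref. [5],

$$x_{t+1}=\Omega x_t+\omega u_t ,$$

with $N\ge2$ nodes and spectral radius $\lambda\in(0,1)$. It is *controllable* if $\omega,\Omega\omega,\dots,\Omega^{N-1}\omega$ span $\mathbb R^N$. For our inputs this is equivalent to invertibility of the state covariance. It is *excitatory* if all entries of $\Omega$ are nonnegative; $\omega$ may have any signs. A *ring* is an excitatory network whose links form one directed cycle through all nodes.

The input is stationary and centered, with autocorrelation

$$R(\tau)=\int_{[0,1)}a^{|\tau|}\,d\rho(a),\qquad M:=\sum_{\tau\in\mathbb Z}R(\tau)<\infty, \tag{1}$$

where $\rho$ is a probability measure and $0^0=1$. A single atom at $a=e^{-\alpha}$ gives the input of Ref. [5], and an atom at $0$ contributes white noise. The power laws $(1+|\tau|)^{-\beta}$ with $\beta>1$ also have this form.

In the stationary regime, the error on a target $\widehat y$ is

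$$E(\widehat y)=\min_{\Psi}\mathbb E\,(\widehat y-\Psi x_{t+1})^2 .$$

The memory function, total memory and total forecasting capacity are

$$m(\tau)=1-E(u_{t-\tau}),\qquad \mathrm{MC}=\sum_{\tau\ge0}m(\tau),\qquad \mathrm{FC}=\sum_{h\ge1}m(-h).$$

These quantities agree for all controllable rings with the same $N$ and $\lambda$ (Appendix A). We mark their common values with the subscript $\circ$.

***Memory and task solving***—We use three alternative hypotheses.

- **(A)** The correlation is one exponential, possibly with added white noise: $\rho$ is supported in $\{0,a\}$ for some $a$.
- **(B)** No component of the input decays more slowly than the network: $\rho$ is supported in $[0,\lambda]$.
- **(C)** The network is large: $N\ge74\,M^{14}(1-\lambda)^{-3}$.

**Theorem 1.** *Let the input satisfy (1) and either (A) or (B). Every controllable excitatory network of size $N$ and spectral radius $\lambda$ satisfies $E(\widehat y)\le E_\circ(\widehat y)$ for each of the targets*

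$$\widehat y=u_{t+h}\quad(h\ge1),\qquad \widehat y=\sum_{k\ge0}b^ku_{t-k}\quad(0\le b<1).$$

**Theorem 2.** *Let the input satisfy (1) with $R(1)>0$, and assume (A), (B) or (C). Every controllable excitatory network of size $N$ and spectral radius $\lambda$ satisfies*

$$\mathrm{MC}\ge \mathrm{MC}_\circ ,$$

*with equality if and only if it is a ring.*

For the input of Ref. [5], both theorems thus hold for every $N$, $\lambda$ and $\alpha>0$.

The proofs use three functions of the weights:

$$q(z)=\det(I-z\Omega),\qquad B(z)=\frac{\det(zI-\Omega)}{q(z)},\qquad L(z)=\sum_{k\ge1}z^k\operatorname{tr}\Omega^k=-\frac{zq'(z)}{q(z)} .$$

Appendix A expands each error in Theorem 1 in products of values of $B$ on $[0,1)$, with nonnegative coefficients that do not depend on the network. Appendix B expresses the total memory through the forecast errors and $L$. The central step, in Appendix C, is that every excitatory network obeys

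$$|B(b)|\le|B_\circ(b)|=\frac{|b^N-\lambda^N|}{1-b^N\lambda^N},\qquad L(b)\ge L_\circ(b)=\frac{Nb^N\lambda^N}{1-b^N\lambda^N}\qquad(0\le b<1). \tag{2}$$

Under (A) or (B), the ring therefore maximizes every term of the expansion. For general mixtures some terms favor the ring, because $B_\circ$ changes sign at $\lambda$. Appendix D shows that under (C) the difference in $L$ outweighs them.

The gap can be large. For $R(\tau)=a^{|\tau|}$, the expansion sums to

$$\mathrm{MC}=N+2L(a)+\frac1{1-a^2}-\frac1{1-a^2(\det\Omega)^2}. \tag{3}$$

With $N=100$ and $\alpha=0.01$, as in Ref. [5], and with $\lambda=0.9$, the ring has total memory about $149.5$. A chain of 100 nodes with self-weights $0.9$ has about $1785$.

***The effect of network structure***—The experiment of Ref. [5] used links of both signs, so it falls outside Theorem 2. We model it as follows. Let $C$ be the cyclic permutation matrix. Let $X$ have independent entries, each drawn from $\mathcal N(0,1)$ with probability $\ell/N^2$ and zero otherwise. Set

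$$\Omega=\lambda\,\frac{C+X}{\sqrt{1+\ell/N}} .$$

This normalization keeps the expected squared norm of each row equal to $\lambda^2$. Take any deterministic $\omega$ for which the ring $\lambda C$ is controllable.

**Theorem 3.** *Fix $\lambda\in(0,1)$ and $R(\tau)=e^{-\alpha|\tau|}$ with $\alpha>0$, and put $\xi=\lambda e^{-\alpha}$. Let $N\to\infty$. In both cases below, the network is stable and controllable with probability tending to one.*

1. *If $\ell/N\to0$, then $\mathrm{MC}-\mathrm{MC}_\circ\to0$ in probability.*
2. *If $\ell/N\to\infty$, with $\ell\le N^2$, then*
$$\mathrm{MC}-\mathrm{MC}_\circ\ \longrightarrow\ \frac{2\xi(\xi+Z)}{1-\xi^2}$$
*in distribution, where $Z$ is standard normal. In particular, $\mathbb P(\mathrm{MC}>\mathrm{MC}_\circ)\to\Phi(\xi)>1/2$.*

The proof is in Appendix E. The exact memory of a large ring is therefore insensitive to $o(N)$ random links, and many random links are more likely to raise it than to lower it.

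***Discussion***—Our results concern the unregularized capacity. The comparison in Ref. [5] was made numerically with Tikhonov regularization, and ill conditioning is known to make numerical capacities fall below exact ones [9]. The ring may well be preferable at a fixed noise level or precision. Our theorems show that such an advantage does not come from its exact capacity.

Cycles are known to extremize mixing times, determinants and traces of fundamental matrices of Markov chains [10–13]. The bound on $L$ in (2) belongs to that family, and we borrow from it the reduction to deterministic transition matrices. The new ingredients are the bound on $B$, its quantitative form, and their use to compare readout errors.

Theorem 1 does not extend to all targets. Take white input, $N=2$, small $\lambda$, and $\widehat y=3u_t+\sum_k(2\lambda)^ku_{t-k}$, which mixes time scales on both sides of $\lambda$. Equation (A4) gives

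$$E=\big(3B(0)+B(2\lambda)\big)^2+B(2\lambda)^2\sum_{j\ge1}(2\lambda)^{2j}.$$

This is $O(\lambda^6)$ for the ring and at least $4\lambda^4$ for $\Omega=\operatorname{diag}(\lambda,0)$. For total memory we know of no counterexample among the inputs (1). The threshold in (C) is crude, and we have not settled whether it can be removed.

***Conclusion***—For exponentially correlated input, the ring uniquely minimizes exact memory among controllable excitatory linear networks of given size and spectral radius. No such network forecasts that input less accurately. The statement about memory persists for every summable nonwhite mixture of exponentials when the network is large enough.

## Appendix A: Computing the error using the inverse power spectrum

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2$ on the unit circle with normalized arc length. Identify $u_{t-k}$ with $z^k$. Covariances become $\langle Sf,g\rangle$, where

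$$S(z)=\sum_kR(k)z^k=\int\frac{1-a^2}{|1-az|^2}\,d\rho(a).$$

The integrand lies between $(1-a)/(1+a)$ and its reciprocal. By Jensen's inequality,

$$1/M\le S\le M=S(1).$$

The state corresponds to $(I-z\Omega)^{-1}\omega$. By controllability its $N$ coordinates are linearly independent, so they span

$$V=\{p/q:\deg p<N\}.$$

Errors therefore depend on the network only through $q$. Every ring has $q=1-\lambda^Nz^N$.

The function $B$ is a finite Blaschke product and $V$ is its model space. We use the standard orthogonal decomposition [14]

$$L^2=H^2_-\oplus V\oplus BH^2, \tag{A1}$$

where $H^2_-$ and $BH^2$ have orthonormal bases $(z^{-i-1})_{i\ge0}$ and $(Bz^j)_{j\ge0}$.

The next lemma is a two-sided version of Kaluza's sign rule for reciprocal series [15].

**Lemma 1.** *There is a finite nonnegative measure $\kappa$ on $[0,1)$, with moments $\kappa_k=\int b^kd\kappa$, such that*

$$\frac1{S(z)}=r-\sum_{k\ne0}\kappa_{|k|-1}z^k,\qquad 2\sum_{k\ge0}\kappa_k=r-\frac1M,\qquad r\le M. \tag{A2}$$

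*Moreover, $\kappa_k\le M^2R(k+1)$. Under (A), $\kappa$ is supported on at most one point. Under (B), it is supported in $[0,\lambda]$.*

*Proof.* For white input take $\kappa=0$. Otherwise, suppose first that $\rho$ has finite support, with largest point $a_*>0$.

As a function of $y=z+1/z$, $S$ is a positive combination of the functions $(1-a^2)/(1+a^2-ay)$. Thus $S$ and $-1/S$ are real rational functions mapping the upper half-plane into itself. It follows that

$$-1/S=\text{const}+c_0y+\sum_j\frac{c_j}{y_j-y},\qquad c_0,c_j\ge0,$$

where the $y_j$ are real zeros of $S$. Since $S>0$ for $y<a_*+1/a_*$, we can write $y_j=b_j+1/b_j$ with $0<b_j<a_*$. On the circle,

$$\frac1{y_j-y}=\frac{b_j}{1-b_j^2}\sum_kb_j^{|k|}z^k .$$

This gives the expansion in (A2), with atoms of $\kappa$ at the $b_j$ and an atom of mass $c_0$ at $0$. Evaluating at $z=1$ gives the sum in (A2), and $r=\int 1/S\le M$. Under (A), $S$ has degree one in $y$, so there is only one atom.

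For general $\rho$, round $a$ down to a multiple of $2^{-n}$. The autocorrelations increase to $R$, so the spectra and their reciprocals converge uniformly. The corresponding measures $\kappa$ have bounded mass, and any weak limit point on $[0,1]$ has the required moments. These moments are summable by Fatou's lemma, so there is no atom at $1$ and (A2) holds. Support in $[0,\lambda]$ is preserved in the limit.

Finally, put $w=r-1/S$. Then $S=\sum_{n\ge0}w^n/r^{n+1}$, and every term has nonnegative Fourier coefficients. The term $n=1$ gives $R(k+1)\ge\kappa_k/r^2$. ∎

Define matrices indexed by $i,j\ge0$ by

$$T_{ij}=\langle S^{-1}z^j,z^i\rangle,\qquad (H_g)_{ij}=\int g(b)\,b^{i+j}\,d\kappa(b),$$

for bounded functions $g$. By (A2), $T=rI-W$, where $W$ is symmetric and entrywise nonnegative, with row sums at most $r-1/M$. Hence

$$\Gamma:=T^{-1}=\sum_{n\ge0}W^n/r^{n+1}$$

converges on $\ell^2$ and $\ell^\infty$ and has nonnegative entries.

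Let $\mathbf 1$ be the all-ones vector. Equation (A2) gives $T\mathbf 1=\mathbf 1/M+H_1\mathbf 1$. The series for $\Gamma$ gives $\mathbf 1/r\le\Gamma\mathbf 1\le M\mathbf 1$. Therefore

$$\Gamma\mathbf 1\le M\mathbf 1,\qquad \Gamma H_1\mathbf 1\le\theta\mathbf 1,\qquad\theta:=1-M^{-2}. \tag{A3}$$

Let $Q:L^2\to\ell^2\oplus\ell^2$ return the coefficients of a function in the bases of $H^2_-$ and $BH^2$. Its kernel is $V$. The error on a target $f$ is therefore

$$E(f)=\min_{Qg=Qf}\langle Sg,g\rangle=\langle G^{-1}Qf,Qf\rangle,\qquad G=QS^{-1}Q^*, \tag{A4}$$

with minimizer $g=S^{-1}Q^*G^{-1}Qf$. Expanding $B$ in its Taylor series and using (A2), we find

$$G=\begin{pmatrix}T&-H_B\\-H_B&T\end{pmatrix}.$$

As operators, $G\ge1/M$ and $T\le M$. Thus $T\pm H_B\ge T/M^2$, and $\|\Gamma^{1/2}H_B\Gamma^{1/2}\|\le\theta<1$. Both diagonal blocks of $G^{-1}$ equal

$$D_B=\tfrac12\left[(T-H_B)^{-1}+(T+H_B)^{-1}\right]=\sum_{n\ge0}\Gamma(H_B\Gamma)^{2n}.$$

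Write $k_b=(1,b,b^2,\dots)^\top$, and let $e_0,e_1,\dots$ be the coordinate vectors. Then $Qz^{-h}=(e_{h-1},0)$ and $Q(1-bz)^{-1}=(0,B(b)k_b)$. Consequently,

$$E(u_{t+h})=(D_B)_{h-1,h-1},\qquad E\Big(\sum_kb^ku_{t-k}\Big)=B(b)^2\,k_b^\top D_Bk_b . \tag{A5}$$

Since $H_B=\int B(b)\,k_bk_b^\top d\kappa(b)$, we have, entry by entry,

$$D_B=\Gamma+\sum_{n\ge1}\int\Big(\prod_{i=1}^{2n}B(b_i)\Big)\,\Gamma k_{b_1}k_{b_1}^\top\Gamma\cdots k_{b_{2n}}k_{b_{2n}}^\top\Gamma\ d\kappa^{\otimes2n}. \tag{A6}$$

This converges absolutely by (A3) and $|B|\le1$. The matrices in the integrand are entrywise nonnegative and independent of the network. For a delay line, where $B=z^N$, series of this kind are known from finite-past prediction theory [16].

## Appendix B: Computing the total memory from the forecast errors

We need the auxiliary identity

$$\mathrm{MC}=N+2\int L(a)\,d\rho(a)+\mathrm{FC}. \tag{B1}$$

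It follows from two standard tools for model spaces, the conjugation and the Takenaka–Malmquist basis [14]. We include the derivation for completeness and claim no novelty for it.

Let $f_1,\dots,f_N$ be any basis of $V$ that is orthonormal for the covariance. Then $m(\tau)=\sum_j|\langle Sf_j,z^\tau\rangle|^2$. Writing $\Pi$ for orthogonal projections in $L^2$, Parseval's identity and (A1) give

$$\mathrm{FC}=\sum_j\|\Pi_{H^2_-}Sf_j\|^2,\qquad \mathrm{MC}=\sum_j\|\Pi_VSf_j\|^2+\sum_j\|\Pi_{BH^2}Sf_j\|^2 .$$

Both are finite. The antiunitary map $Jf=B\bar z\bar f$ preserves $V$, exchanges $H^2_-$ with $BH^2$, and commutes with $S$. Hence $(Jf_j)$ is another basis of the same kind, and the last sum equals $\mathrm{FC}$.

Now choose the $f_j$ to be eigenvectors of $\Pi_VS|_V$. The first sum in $\mathrm{MC}$ is then the trace of this operator. If $d_1,\dots,d_N$ are the eigenvalues of $\Omega$, an $L^2$-orthonormal basis of $V$ is

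$$\frac{\sqrt{1-|d_j|^2}}{1-d_jz}\prod_{i<j}\frac{z-\bar d_i}{1-d_iz},\qquad j=1,\dots,N.$$

In this basis the trace is

$$\sum_j\int S(z)\frac{1-|d_j|^2}{|1-d_jz|^2}=N+2\sum_{k\ge1}R(k)\operatorname{tr}\Omega^k,$$

which proves (B1).

For $R(\tau)=a^{|\tau|}$, the measure $\kappa$ is an atom of mass $a/(1-a^2)$ at $0$, and $\Gamma e_0=(1-a^2)k_a$. Equation (A5) gives

$$E(u_{t+1})=\frac{1-a^2}{1-a^2(\det\Omega)^2}.$$

The covariance of the state with $u_{t+h}$ is $a^{h-1}$ times its covariance with $u_{t+1}$. Hence $\mathrm{FC}=m(-1)/(1-a^2)$, and (3) follows.

## Appendix C: Comparing an excitatory network with the ring

**Lemma 2.** *Let $\Omega$ be entrywise nonnegative with spectral radius $\lambda\in(0,1)$. There is $\eta\in[0,1]$, positive unless $\Omega$ is a ring, such that for all $b\in[0,1)$,*

$$|B(b)|\le|B_\circ(b)|\le\max(b,\lambda)^N,\qquad |B(b)-B_\circ(b)|\le3\eta\,|B_\circ(b)|. \tag{C1}$$

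*For all $a\in(0,1)$, with $\xi=a\lambda$ and the strictly decreasing function $\psi(l)=l/(\xi^{-l}-1)$,*

$$L(a)-L_\circ(a)\ge\tfrac12(1-\lambda)\,\eta\,[\psi(N-1)-\psi(N)]. \tag{C2}$$

*Proof.* **Reduction to maps.** If $\Omega$ has positive entries, scaling by its Perron vector makes $\Omega/\lambda$ similar to a stochastic matrix. In general, add $\varepsilon$ to every entry and let $\varepsilon\to0$. By compactness, some stochastic matrix $P$ has the same characteristic polynomial as $\Omega/\lambda$.

Choose a random map $\varphi$ on the nodes by setting $\varphi(i)=j$ with probability $P_{ij}$, independently for each $i$. Let $l_1,\dots,l_p$ be its cycle lengths, where $p\ge1$, and let $n$ be the number of nodes on no cycle. Put $\chi(z)=\det(zI-\Omega)$. Since determinants are multilinear in the rows,

$$q=\mathbb E\,q_\varphi,\quad q_\varphi(z)=\prod_i(1-\lambda^{l_i}z^{l_i}),\qquad \chi=\mathbb E\,\chi_\varphi,\quad \chi_\varphi(z)=z^n\prod_i(z^{l_i}-\lambda^{l_i}).$$

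When $\varphi$ is an $N$-cycle these polynomials are $q_\circ$ and $\chi_\circ$. For every $\varphi$, we have $0<q_\varphi\le q_\circ\le1$ on $[0,1)$.

Let $\eta$ be the probability that $\varphi$ is not an $N$-cycle. If $\eta=0$, then $q=q_\circ$, so $\operatorname{tr}\Omega^k=0$ for $1\le k<N$ and $\operatorname{tr}\Omega^N>0$. The graph of $\Omega$ then has an $N$-cycle and no shorter cycle. Any further link would close a shorter cycle, so $\Omega$ is a ring.

**Bounds on $B$.** Put $\mu=\max(b,\lambda)$, $s=\min(b,\lambda)/\mu$ and $t=b\lambda\le s$. Then

$$\frac{|b^l-\lambda^l|}{1-b^l\lambda^l}=\mu^lg_l,\qquad g_l=\frac{1-s^l}{1-t^l}=\frac{1-s}{1-t}\cdot\frac{\sum_{j<l}s^j}{\sum_{j<l}t^j}\in[0,1].$$

The sequence $g_l$ is nondecreasing, because $s^lt^j\ge t^ls^j$ for $j<l$. Therefore

$$\frac{|\chi_\varphi(b)|}{q_\varphi(b)}\le\mu^N\prod_ig_{l_i}\le\mu^Ng_N=|B_\circ(b)|\le\mu^N .$$

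Multiplying by $q_\varphi$ and averaging gives $|B|\le|B_\circ|$. The same inequality gives $|\chi_\varphi|\le|\chi_\circ|$. Thus $|\chi-\chi_\circ|\le2\eta|\chi_\circ|$, and also $0\le q_\circ-q\le\eta q_\circ$. The last bound in (C1) now follows from

$$B-B_\circ=\frac{\chi-\chi_\circ+B\,(q_\circ-q)}{q_\circ}.$$

**Bound on $L$.** Logarithmic differentiation gives

$$L(a)=\frac{\mathbb E\big[q_\varphi(a)\sum_i\psi(l_i)\big]}{q(a)},\qquad L_\circ(a)=\psi(N).$$

A map that is not an $N$-cycle has a cycle of length at most $N-1$. Let $v$ be the contribution of these maps to $q(a)=\mathbb E\,q_\varphi(a)$. Then

$$L(a)-L_\circ(a)\ge\frac{v}{q(a)}\,[\psi(N-1)-\psi(N)].$$

It remains to show $v/q(a)\ge(1-\lambda)\eta/2$. This is clear if $\eta=1$, so assume $\eta<1$.

Take an $N$-cycle $\sigma$ of probability $p_\sigma>0$, and change its value at one node $i$. The resulting map has exactly one cycle, of length less than $N$. This map determines $\sigma$ and $i$: the only node without a preimage is $\sigma(i)$, and the last new node on its orbit is $i$. The maps obtained in this way from $\sigma$ have total probability

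$$p_\sigma\sum_i\frac{1-P_{i\sigma(i)}}{P_{i\sigma(i)}}\ \ge\ p_\sigma\sum_i(1-P_{i\sigma(i)})\ \ge\ p_\sigma(1-p_\sigma)\ \ge\ p_\sigma\eta .$$

Each of them has $q_\varphi(a)\ge1-\lambda$. Summing over $\sigma$ gives $v\ge(1-\lambda)\eta(1-\eta)$. Since $q(a)\le v+1-\eta$,

$$\frac v{q(a)}\ge\frac{(1-\lambda)\eta}{1+(1-\lambda)\eta}\ge\frac{(1-\lambda)\eta}2 .\qquad∎$$

## Appendix D: Comparing task errors and total memory

*Proof of Theorem 1.* By Lemma 1, under (A) or (B) the function $B_\circ$ does not change sign on the support of $\kappa$. For $2n$ points of that support, (C1) gives

$$\Big|\prod_iB(b_i)\Big|\le\prod_iB_\circ(b_i).$$

By (A6), each entry of $D_B$ is bounded in absolute value by the corresponding entry of $D_{B_\circ}$. The theorem follows from (A5) and $B(b)^2\le B_\circ(b)^2$. ∎

*Proof of Theorem 2.* Rings give equality by Appendix A. For any other network $\eta>0$, and (B1) gives

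$$\mathrm{MC}-\mathrm{MC}_\circ=2\int(L-L_\circ)\,d\rho-(\mathrm{FC}_\circ-\mathrm{FC}). \tag{D1}$$

Since $R(1)>0$, the measure $\rho$ has mass in $(0,1)$, so the integral is positive by (C2). Under (A) or (B), Theorem 1 gives $\mathrm{FC}\ge\mathrm{FC}_\circ$, which completes these cases.

Assume (C). By (A5), $\mathrm{FC}_\circ-\mathrm{FC}$ is the sum of the diagonal entries of $D_B-D_{B_\circ}$. We bound it using (A6).

If $\prod_kB_\circ(b_k)\ge0$, then $\prod_kB(b_k)-\prod_kB_\circ(b_k)\le0$ by (C1). Otherwise there are indices $i,j$ with $b_i<\lambda<b_j$. Replacing one factor at a time and using (C1), we obtain

$$\prod_kB(b_k)-\prod_kB_\circ(b_k)\le6n\eta\prod_k|B_\circ(b_k)|\le6n\eta\,\lambda^Nb_j^N .$$

Let $H^-$ be $H_g$ for $g$ the indicator of $[0,\lambda]$, and let $H^+$ be $H_g$ for $g(b)=b^N$. Summing over the possible pairs gives

$$\mathrm{FC}_\circ-\mathrm{FC}\le\sum_{n\ge1}6n\eta\lambda^N\sum_{i\ne j}t_{n,i,j}.$$

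Here $t_{n,i,j}$ is the sum of the diagonal entries of $\Gamma(H_1\Gamma)^{2n}$ after its $i$th factor $H_1$ is replaced by $H^-$ and its $j$th by $H^+$.

All entries are nonnegative, so we may rotate the product and write $t_{n,i,j}=\operatorname{tr}(H^-A_1H^+A_2)$. The matrices $A_1$ and $A_2^\top$ are products that together contain $2n-2$ factors $\Gamma H_1$ and three further factors $\Gamma$. Every entry of $H^+$ is at most $\kappa_N$. Hence (A3) gives

$$t_{n,i,j}\le\kappa_N\,(A_2^\top\mathbf 1)^\top H^-(A_1\mathbf 1)\le\kappa_NM^3\theta^{2n-2}\,\mathbf 1^\top H^-\mathbf 1 .$$

By Lemma 1, $\kappa_N\le M^2R(N+1)$ and

$$\mathbf 1^\top H^-\mathbf 1=\int_{[0,\lambda]}\frac{d\kappa(b)}{(1-b)^2}\le\frac{M}{2(1-\lambda)}.$$

There are at most $4n^2$ pairs, and $\sum_nn^3\theta^{2n-2}\le6(1-\theta)^{-4}=6M^8$. Thus

$$\mathrm{FC}_\circ-\mathrm{FC}\le\frac{72M^{14}}{1-\lambda}\,\eta\,\lambda^NR(N+1). \tag{D2}$$

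On the other hand, (C) implies $N(1-\lambda)>1$, so

$$\psi(N-1)-\psi(N)\ge\frac{(N-1)\xi^{N-1}-N\xi^N}{1-\xi^N}\ge\xi^{N-1}\,[N(1-\lambda)-1].$$

Insert this into (C2) and combine with (D1) and (D2). Since $R(N+1)\le R(N-1)$,

$$\mathrm{MC}-\mathrm{MC}_\circ\ge\eta\,\lambda^{N-1}R(N-1)\left[N(1-\lambda)^2-(1-\lambda)-\frac{72M^{14}}{1-\lambda}\right].$$

The right side is positive under (C), because $M\ge1$ and $R(N-1)>0$. ∎

## Appendix E: Computing the memory of a ring with random links

We prove Theorem 3 by adapting the characteristic-polynomial method of Bordenave, Chafaï and García-Zelada [17]. Put

$$c=\ell/N,\qquad A=\frac{C+X}{\sqrt{1+c}},\qquad F_N(z)=\det(I-zA).$$

We use the following criterion [17, Lemma 3.2 and Sec. 4.1]. Suppose random analytic functions on the unit disk have second moments that are eventually uniformly bounded on each compact set, and their Taylor coefficients converge jointly in distribution. Then the functions converge in distribution for locally uniform convergence.

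**Second moments.** Let $\zeta=z/\sqrt{1+c}$ and

$$Y=(I-\zeta C)^{-1}=(1-\zeta^N)^{-1}\sum_{j<N}\zeta^jC^j .$$

The Cauchy–Binet formula gives

$$F_N(z)=(1-\zeta^N)\sum_k(-\zeta)^k\sum_{|\mathcal I|=|\mathcal J|=k}\det Y_{\mathcal I\mathcal J}\,\det X_{\mathcal J\mathcal I}.$$

Distinct minors of $X$ are orthogonal, and a minor of order $k$ has second moment $k!(c/N)^k$. The sum of $|\det Y_{\mathcal I\mathcal J}|^2$ is the $k$th elementary symmetric function of the eigenvalues of $YY^*$, so it is at most $(\operatorname{tr}YY^*)^k/k!$. Also,

$$\frac cN|\zeta|^2\operatorname{tr}YY^*\le\frac{c|z|^2}{(1+c-|z|^2)(1-|z|^N)^2}\le\frac{|z|^2}{(1-|z|^N)^2}.$$

On each compact subset of the disk, $\mathbb E|F_N|^2$ is therefore bounded by a fixed convergent geometric series for large $N$.

**Traces.** Expand $\mathbb E\prod_i\operatorname{tr}A^{k_i}$ over closed walks, marking each step as a link of $C$ or of $X$. Let $K=\sum_ik_i<N$. Up to relabeling of nodes there are boundedly many patterns.

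Consider a pattern with $v$ nodes, $p$ distinct links of $C$, and $e$ distinct links of $X$. It contributes only if each link of $X$ is used an even number of times, so $K\ge2e+p$. Its links of $C$ form disjoint paths, so $e\ge1$ and there are at most $N^{v-p}$ labelings. Its contribution is

$$O\!\left(N^{v-p-e}\,c^e\,(1+c)^{-K/2}\right).$$

Every node has an outgoing link, so $v\le p+e$.

If $c\to0$, all contributions vanish. Every fixed trace then tends to zero in probability.

If $c\to\infty$, only patterns with $K=2e$, $p=0$ and $v=e$ survive, and each contributes $1$ in the limit. These are unions of disjoint cycles with every link used twice. A cycle is either traversed twice by one walk of even length, or once each by two walks of the same length $k$. The second case has $k$ possible relative starting points.

By Wick's formula these are the joint moments of $\sqrt k\,Z_k+1_{\{k\text{ even}\}}$, where the $Z_k$ are independent standard normal variables. The traces converge jointly to these variables by the method of moments.

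**Passage to memory.** Each Taylor coefficient of $F_N$ is a fixed polynomial in finitely many traces. The criterion above gives $F_N\to1$ if $c\to0$, and

$$F_N(z)\ \longrightarrow\ \sqrt{1-z^2}\,\exp\Big(-\sum_{k\ge1}\frac{Z_kz^k}{\sqrt k}\Big)$$

in distribution if $c\to\infty$. Neither limit vanishes in the disk. Hence, for any $\lambda'\in(\lambda,1)$, the spectral radius of $\Omega=\lambda A$ is at most $\lambda'$ with probability tending to one. In particular, $\det\Omega\to0$ in probability.

Given the positions of the random links, the controllability determinant is a polynomial in their weights. It is nonzero when all those weights vanish, so it is nonzero almost surely.

Equation (3) now gives

$$\mathrm{MC}-\mathrm{MC}_\circ=-2\xi\,\frac{F_N'(\xi)}{F_N(\xi)}+o_{\mathbb P}(1).$$

This tends to zero if $c\to0$. If $c\to\infty$, it converges in distribution to

$$\frac{2\xi^2}{1-\xi^2}+2\sum_{k\ge1}\sqrt k\,\xi^kZ_k .$$

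Since $\sum_kk\xi^{2k}=\xi^2/(1-\xi^2)^2$, this is the law stated in Theorem 3. ∎

## References

[1] H. Jaeger, *Short term memory in echo state networks*, GMD Report 152 (2002).

[2] O. L. White, D. D. Lee, and H. Sompolinsky, Phys. Rev. Lett. **92**, 148102 (2004).

[3] A. Rodan and P. Tiňo, IEEE Trans. Neural Netw. **22**, 131 (2011).

[4] L. Gonon, L. Grigoryeva, and J.-P. Ortega, Physica D **414**, 132721 (2020).

[5] A. Goudarzi, S. Marzen, P. Banda, G. Feldman, M. R. Lakin, C. Teuscher, and D. Stefanovic, *Memory and information processing in recurrent neural networks*, arXiv:1604.06929 (2016).

[6] S. Marzen, *The difference between memory and prediction in linear recurrent networks*, arXiv:1706.09382 (2017).

[7] J. Guan, T. Kubota, Y. Kuniyoshi, and K. Nakajima, *How noise affects memory in linear recurrent networks*, arXiv:2409.03187 (2024).

[8] K. Schlegel et al., *Reservoir computing with circulant matrices*, arXiv:2612.21242 (2026).

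[9] G. Ballarin, L. Grigoryeva, and J.-P. Ortega, J. Mach. Learn. Res. **25**(243), 1 (2024).

[10] J. J. Hunter, Linear Algebra Appl. **417**, 108 (2006).

[11] V. Ejov, J. A. Filar, W. Murray, and G. T. Nguyen, SIAM J. Discrete Math. **22**, 1215 (2008).

[12] N. Litvak and V. Ejov, Math. Oper. Res. **34**, 71 (2009).

[13] S. Kirkland, Linear Algebra Appl. **433**, 1988 (2010).

[14] S. R. Garcia, J. Mashreghi, and W. T. Ross, *Introduction to Model Spaces and their Operators* (Cambridge University Press, 2016).

[15] T. Kaluza, Math. Z. **28**, 161 (1928).

[16] A. Inoue and Y. Kasahara, Ann. Statist. **34**, 973 (2006).

[17] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022); arXiv:2012.05602.
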